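\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ext}[1]{{\wedge}^{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Stabilization of Switched Linear Systems with Bounded Switching Intervals:
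Volume Obstructions and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous-time switched linear systems in $\R^n$, possibly with all subsystems
unstable. We ask when a single switching signal, with switching intervals of length in
$[\tau_1,\tau_2]$, drives every initial state to zero. For arbitrary matrices and bounds, we prove
that such a signal exists if and only if every weighted product of the volumes of nested subspaces
is decreased by some admissible switching cycle. The cycle may depend on the subspaces and on the
weights. For $\tau_1<\tau_2$, still for arbitrary matrices, we prove that the optimal rate is
determined by those irreducible blocks of the compound matrices on which every admissible periodic
signal has a real dominant eigenvalue. This fails for $\tau_1=\tau_2$. If $\tau_1<\tau_2$ and the
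traceless parts of the matrices generate $\mathfrak{sl}_n(\R)$, which holds for almost every system,
only one index $\ell$ matters. The optimal rate is then the infimum of the mean of the $\ell$
largest Floquet exponents, while the optimal state-dependent rate is the infimum of the $\ell$-th
one. The case $\ell=n$ is certified by $n-1$ periodic signals, and in that case the optimal rate is
an explicit function of $\tau_1$, $\tau_2$ and the two smallest traces.
\end{abstract}

\section{Introduction}
Given $M\geq 2$ matrices $A_1,\dots,A_M\in\R^{n\times n}$, with $n\geq2$, we study the
\emph{switched linear system}
\begin{equation}\label{eq:system}
\dot x(t)=A_{\sigma(t)}x(t),\qquad t\in\R_+,
\end{equation}
in which the \emph{switching signal} $\sigma:\R_+\to\{1,\dots,M\}$ selects the active subsystem.
Switching can destabilize stable subsystems, and it can also stabilize unstable ones; see
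\cite{Lib03,SunGe05}.

When the subsystems are unstable, none of them can stay active for too long, while actuators usually
forbid very fast switching. This leads to signals whose switching intervals have length in a
prescribed window $[\tau_1,\tau_2]$, as in \cite{XiangXiao14}. Stability under \emph{all} such
signals is now well understood. Della Rossa \cite{DellaRossa24} characterized it by multiple
Lyapunov functions, which are norms in the linear case. Protasov and Kamalov \cite{ProKam23} obtained
a characterization by multinorms together with an algorithm.

These results verify a given class of signals. They leave open the design question behind them:
\emph{does the window contain a stabilizing signal, and what is the best rate?} The classical answers
are partial. A Hurwitz convex combination of the matrices is sufficient if fast switching is allowed,
and a subsystem with negative trace is necessary \cite{SunGe05}. The discrete-time counterpart of the
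best rate is the lower spectral radius. For general finite sets of matrices it cannot be approximated
algorithmically \cite{TsiBlo97}, and it is discontinuous even for invertible matrices
\cite{BocMor15}. The effective theory is based on concave Lyapunov functions, called antinorms, and
requires an invariant cone \cite{GugPro13,GugLagPro17}.

In this paper we identify all the obstructions to stabilization and derive formulas for the optimal
rate $\alpha$. There are three main results.
\begin{itemize}[leftmargin=*]
\item For arbitrary matrices and windows, there is a weighted product of volumes of nested subspaces
that grows at rate at least $\alpha$ under \emph{every} signal with a given initial subsystem
(Theorem~\ref{thm:volume}). Hence, if each such product can be decreased by its own switching cycle,
then one periodic signal contracts the whole space.
\item For arbitrary matrices and $\tau_1<\tau_2$, an irreducible block of a compound matrix can be
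discarded from the computation of $\alpha$ as soon as one periodic signal has only non-real dominant
eigenvalues on it (Theorem~\ref{thm:blocks}). That signal need not be stable or close to optimal.
\item For $\tau_1<\tau_2$ and under a generic Lie algebra condition, there is an index $\ell$ such that
\begin{equation}\label{eq:intro}
\alpha=\inf\frac{\lambda_1+\dots+\lambda_\ell}{\ell},\qquad \alpha_{\rm pt}=\inf\lambda_\ell
\end{equation}
(Theorem~\ref{thm:generic}). Here $\lambda_1\geq\dots\geq\lambda_n$ are the Floquet exponents of an
admissible periodic signal, and $\alpha_{\rm pt}$ is the best rate when the signal may depend on the
initial state. If $\ell=n$, the necessary condition given by the traces is also sufficient.
\end{itemize}

The closest earlier result is due to Bochi and Morris \cite{BocMor15}. They showed that the lower
semicontinuous envelope of the lower spectral radius is given by an expression like the first one in
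\eqref{eq:intro}, with $\ell$ the least index of a dominated splitting. The idea that exponents can be
averaged within a block goes back to Ma\~n\'e and to Bochi and Viana \cite{BocVia05}. In those works
the averaging is produced by perturbing the matrices. Here the matrices are fixed, only the switching
instants are chosen, and the formulas give the rate of the system itself. Our treatment of the generic
case uses ideas from the theory of control sets \cite{SanTon95,ColKli00}, which was adapted to dwell
times in \cite{BoaSig20}. The second formula in \eqref{eq:intro} is in substance a statement of that
theory, and we include it, with a direct proof, for comparison with the first.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the results for arbitrary
matrices. Section~\ref{sec:generic} treats the generic case and gives examples, and
Section~\ref{sec:conclusion} lists what remains open. Three auxiliary lemmas are proved in the
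Appendix.

\smallskip
\noindent\emph{Notation:} Norms are Euclidean or induced by Euclidean norms, $\rho$ is the spectral
radius, and $O(n)$ is the orthogonal group. The eigenvalues $\mu_1(B),\dots,\mu_n(B)$ of
$B\in\R^{n\times n}$ are listed by non-increasing modulus, and those of maximal modulus are called
\emph{dominant}. The $k$-th compound $\ext{k}B$ is the map induced by $B$ on $\ext{k}\R^n$. Its spectral
radius is $|\mu_1\cdots\mu_k|$, and its norm is the product of the $k$ largest singular values of $B$.
Given a basis $e_1,\dots,e_n$, we write $\Pi_k$ for the coordinate projection onto
$e_1\wedge\dots\wedge e_k$, and $\Delta_k(B)=\tr(\Pi_k\,\ext{k}B)$ for the leading principal minor of
order $k$. For $y\in\R^n$ we set $s_k(y):=y_1+\dots+y_k$ and $s_0(y):=0$. A closed convex cone is
\emph{proper} if it has interior points and contains no line.

\section{Preliminaries}\label{sec:prelim}
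Throughout, $0\leq\tau_1\leq\tau_2\leq\infty$, with $\tau_1<\infty$ and $\tau_2>0$. We set
$J:=[\tau_1,\tau_2]\cap(0,\infty)$ and $R:=\max_i\|A_i\|$. The class $\cS(\tau_1,\tau_2)$ consists of the
piecewise constant, right continuous signals all of whose maximal intervals of constancy have length
in $[\tau_1,\tau_2]$. An unbounded last interval is thus allowed only if $\tau_2=\infty$. We denote by
$\Phi_\sigma(t)$ the transition matrix of \eqref{eq:system} from $0$ to $t$.

\begin{defn}
System \eqref{eq:system} is \emph{stabilizable on $\cS(\tau_1,\tau_2)$} if $\Phi_\sigma(t)\to0$ for some
$\sigma\in\cS(\tau_1,\tau_2)$. Its \emph{optimal rate} and its \emph{optimal pointwise rate} are
\[
\alpha:=\inf_{\sigma}\,\limsup_{t\to\infty}\frac{\log\|\Phi_\sigma(t)\|}{t},\qquad
\alpha_{\rm pt}:=\sup_{x\neq0}\ \inf_{\sigma:\,\sigma(0)=1}\,\limsup_{t\to\infty}
\frac{\log|\Phi_\sigma(t)x|}{t},
\]
where $\sigma$ ranges over $\cS(\tau_1,\tau_2)$.
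\end{defn}

Negative rates mean decay. In the definition of $\alpha_{\rm pt}$ the signal may depend on the initial
state, as it does under state feedback or event-triggered rules; see \cite{JunMas17}. The initial
subsystem is regarded as part of the initial condition, and we label it $1$.

\begin{defn}
A \emph{word} is a sequence $w=((i_1,t_1),\dots,(i_m,t_m))$ with $t_j\in J$ and $i_{j+1}\neq i_j$. We set
\[
|w|:=t_1+\dots+t_m,\qquad \Phi(w):=e^{t_mA_{i_m}}\cdots e^{t_1A_{i_1}}.
\]
A \emph{cycle} is a non-empty word with $i_1=1$ and $i_m\neq1$. Its \emph{Floquet exponents} are
$\lambda_j(w):=|w|^{-1}\log|\mu_j(\Phi(w))|$, and they form a vector $\lambda(w)\in[-R,R]^n$.
\end{defn}

Cycles can be concatenated, and the periodic repetition of a cycle belongs to $\cS(\tau_1,\tau_2)$.
Conversely, fix $\tau\in J$ and let $\sigma\in\cS(\tau_1,\tau_2)$ with $\sigma(0)=1$. Restrict $\sigma$ to
$[0,t)$, prolong the last interval to length $\tau_1$ if it is shorter, and append $(2,\tau)$ if the last
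subsystem is $1$. This gives a cycle $w$, which we call the \emph{completion}, such that
\begin{equation}\label{eq:completion}
t\leq|w|\leq t+2\tau,\qquad \Phi(w)=P\,\Phi_\sigma(t),\qquad \|P^{\pm1}\|\leq e^{2R\tau}.
\end{equation}
The following reduction to periodic signals is standard; compare \cite{SunGe05}.

\begin{lemma}\label{lem:periodic}
We have $\alpha=\inf_w\lambda_1(w)$, where $w$ ranges over the cycles. The system is stabilizable on
$\cS(\tau_1,\tau_2)$ if and only if $\alpha<0$, and then it is stabilized by a periodic signal.
\end{lemma}
\begin{proof}
Let $\alpha':=\inf_w\lambda_1(w)$. Periodic repetition gives $\alpha\leq\alpha'$. Every cycle satisfies
$\|\Phi(w)\|\geq e^{\alpha'|w|}$. Using \eqref{eq:completion}, after placing $(1,\tau)$ in front of
$\sigma$ if $\sigma(0)\neq1$, we find $\kappa>0$ such that $\|\Phi_\sigma(t)\|\geq\kappa e^{\alpha't}$ for
all $\sigma$ and $t$. All the claims follow.
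\end{proof}

\section{Main Results}\label{sec:main}
No assumption is made on the matrices in this section. We first describe the obstructions to
stabilization, and then show what is gained when the window has positive width.

\subsection{Volume Obstructions}
For an invertible $X\in\R^{n\times n}$, let $v_k(X)$ be the $k$-dimensional volume of the parallelepiped
spanned by its first $k$ columns. Define the set of \emph{weights} and the \emph{weighted volumes} by
\[
\cC:=\Big\{c\in\R_+^n\ \Big\vert\ \sum_{k=1}^nk\,c_k=1\Big\},\qquad v_c(X):=\prod_{k=1}^nv_k(X)^{c_k}.
\]
Then $v_c=1$ on $O(n)$, and
\begin{equation}\label{eq:trivial}
v_c(BX)\leq\|B\|\,v_c(X).
\end{equation}
A weighted volume that no cycle decreases therefore prevents stabilization. The two extreme cases are
familiar: a vector that cannot be shortened ($c_1=1$), and the determinant, which is governed by the
traces ($c_n=1/n$). Our first theorem says that weighted volumes account for every failure of
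stabilizability.

We will use twice the following summation by parts. If $q_1\geq\dots\geq q_n$ is a probability vector
and $q_{n+1}:=0$, then
\begin{equation}\label{eq:abel}
c_k:=q_k-q_{k+1}\quad\text{defines }c\in\cC,\qquad\text{and}\qquad
q^\top y=\sum_{k=1}^nc_k\,s_k(y)\quad\forall\,y\in\R^n.
\end{equation}

\begin{thm}\label{thm:volume}
Consider any matrices $A_1,\dots,A_M$ and any $\tau_1\leq\tau_2$. There exist $U\in O(n)$ and $c\in\cC$
such that
\begin{equation}\label{eq:volume}
v_c(\Phi(w)U)\geq e^{\alpha|w|}\qquad\text{for every cycle }w.
\end{equation}
Consequently,
\begin{equation}\label{eq:minimax}
\alpha=\max_{U\in O(n),\,c\in\cC}\ \inf_{\sigma:\,\sigma(0)=1}\ \limsup_{t\to\infty}
\frac{\log v_c(\Phi_\sigma(t)U)}{t}.
\end{equation}
Moreover, system \eqref{eq:system} is stabilizable on $\cS(\tau_1,\tau_2)$ if and only if for every
$(U,c)\in O(n)\times\cC$ there is a cycle $w$ with $v_c(\Phi(w)U)<1$.
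\end{thm}

\begin{proof}
The last two statements follow from \eqref{eq:volume} together with \eqref{eq:completion},
\eqref{eq:trivial} and Lemma~\ref{lem:periodic}. To prove \eqref{eq:volume}, replace each $A_i$ by
$A_i-\alpha I$, so that $\alpha=0$, and suppose that the claim is false. By continuity and compactness
of $O(n)\times\cC$, there are a finite set $\mathcal W$ of cycles and a $\delta>0$ such that
\begin{equation}\label{eq:finite}
\min_{w\in\mathcal W}\log v_c(\Phi(w)U)\leq-\delta\qquad\forall\,(U,c)\in O(n)\times\cC.
\end{equation}
Choose $b>0$ with $\|\Phi(w)^{\pm1}\|\leq e^b$ for all $w\in\mathcal W$, and let $p>0$. For an invertible
$B$ with singular values $d_1(B)\geq\dots\geq d_n(B)$, define
\[
N_p(B):=\Big(\sum_jd_j(B)^p\Big)^{1/p}\geq\|B\|.
\]
We show that, for small $p$, this function can always be decreased by a cycle in $\mathcal W$.

Let $B=UDU'$ be a singular value decomposition, with $D=\diag(d_1,\dots,d_n)$. Put
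$q_j:=d_j^p/\sum_id_i^p$ and define $c$ by \eqref{eq:abel}. Let $H:=\Phi(w)$, where $w\in\mathcal W$ is
given by \eqref{eq:finite} for this pair $(U,c)$. The numbers $z_j:=\log(d_j(HB)/d_j)$ lie in $[-b,b]$.
By Hoeffding's lemma and \eqref{eq:abel},
\[
\log\frac{N_p(HB)}{N_p(B)}=\frac1p\log\sum_jq_je^{pz_j}\leq q^\top z+\frac{pb^2}{2}
=\sum_kc_k\,s_k(z)+\frac{pb^2}{2}.
\]
Set $r_k:=d_{k+1}/d_k$ for $k<n$, and $r_n:=0$. The diagonal matrix $\ext{k}D/\|\ext{k}D\|$ differs from
$\Pi_k$ by a matrix of norm $r_k$. Since $v_k(HU)\geq e^{-kb}$, we obtain
\[
s_k(z)=\log\frac{\|\ext{k}(HUD)\|}{\|\ext{k}D\|}\leq\log\big(v_k(HU)+e^{kb}r_k\big)
\leq\log v_k(HU)+e^{2nb}r_k.
\]
For $k<n$ we also have $c_kr_k=q_k(1-r_k^p)r_k\leq p\,q_k\,r_k\log(1/r_k)\leq p\,q_k$. Summing over $k$,
\[
\log\frac{N_p(HB)}{N_p(B)}\leq\log v_c(HU)+p\Big(e^{2nb}+\frac{b^2}{2}\Big)\leq-\frac\delta2,
\]
provided that $p$ is small enough, independently of $B$. Starting from $B=I$ and iterating, we obtain a
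cycle whose transition matrix has norm less than $1$. This contradicts $\alpha=0$.
\end{proof}

The theorem can be restated with one function for each subsystem and one inequality for each switching
interval. In this form it is a converse Chetaev theorem, the counterpart for non-stabilizability of
\cite[Corollary~1]{DellaRossa24}.

\begin{cor}\label{cor:chetaev}
Let $a\in\R$. We have $\alpha\geq a$ if and only if there exist $c\in\cC$ and functions
$W_1,\dots,W_M:GL_n(\R)\to\R_+$, not all identically zero, such that for every $X\in GL_n(\R)$
\begin{subequations}
\begin{align}
&W_i(X)\leq v_c(X),\quad W_i(XT)=v_c(T)\,W_i(X),&&\forall\,i,\ \forall\,T\text{ invertible and upper
triangular},\label{eq:chA}\\
&W_j(e^{tA_i}X)\geq e^{at}\,W_i(X),&&\forall\,i\neq j,\ \forall\,t\in J.\label{eq:chB}
\end{align}
\end{subequations}
\end{cor}
\begin{proof}
($\Leftarrow$) By \eqref{eq:chB}, there is $X$ with $W_1(X)>0$. For every cycle $w$ and every $N$,
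\[
\|\Phi(w)^N\|\,v_c(X)\geq W_1(\Phi(w)^NX)\geq e^{aN|w|}W_1(X),
\]
and hence $\lambda_1(w)\geq a$.

($\Rightarrow$) Take $U$ and $c$ from Theorem~\ref{thm:volume}. Define
$W_i(X):=\inf_we^{-a|w|}v_c(\Phi(w)X)$, where $w$ ranges over the empty word and the words that start
with subsystem $i$. Then \eqref{eq:chA} holds because $v_c(XT)=v_c(X)v_c(T)$. Inequality \eqref{eq:chB}
follows by placing $(i,t)$ in front of the words that define $W_j$. Finally, $W_1(U)>0$ by
\eqref{eq:volume} and \eqref{eq:completion}.
\end{proof}

\begin{rem}[Relation with existing certificates]
By \eqref{eq:chA}, the ratios $W_i/v_c$ depend only on the flag spanned by the columns of $X$. Thus
\eqref{eq:chB} is a Bellman inequality for a control problem with additive cost on a compact manifold.
A certificate can also be obtained by applying the antinorm theory of \cite{GugPro13} to the action on
positive semidefinite matrices, but it is a function of the whole matrix $\Phi\Phi^\top$ and does not
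give \eqref{eq:minimax}. The proof of Theorem~\ref{thm:volume} only uses the concatenation of cycles.
It therefore also shows that the lower spectral radius of any compact set $\mathcal B\subset GL_n(\R)$
equals
\[
\max_{U\in O(n),\,c\in\cC}\ \inf_{m\geq1}\ \min_{B_1,\dots,B_m\in\mathcal B}v_c(B_m\cdots B_1U)^{1/m}.
\]
Maximin formulas of a similar kind are known for the iterates of a single non-expansive map
\cite{GauVig12}.
\end{rem}

\subsection{Windows of Positive Width}
Let $\G$ be the group generated by the matrices $e^{tA_i}$, $t\in\R$. A \emph{block of degree $k$} is an
irreducible subquotient $V$ of $\ext{k}\R^n$ under the action of $\G$. Concretely, it is a diagonal
block in a finest simultaneous block triangular form of the $k$-th compounds. By the Jordan--H\"older
theorem there are finitely many blocks up to isomorphism. For a cycle $w$, let $\Phi_V(w)$ be the map
induced by $\Phi(w)$ on $V$, and set
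\[
\lambda_V(w):=\frac{\log\rho(\Phi_V(w))}{k\,|w|}\leq\lambda_1(w).
\]

\begin{defn}
A block $V$ is \emph{oscillatory} if there is a cycle $w$ such that no dominant eigenvalue of
$\Phi_V(w)$ is real. We denote by $\cP$ the set of non-oscillatory blocks of all degrees.
\end{defn}

The set $\cP$ always contains the one-dimensional block $\ext{n}\R^n$. By Lemma~\ref{lem:periodic},
$\alpha=\inf_w\max_V\lambda_V(w)$ when the maximum is taken over all blocks. The next theorem states
that the oscillatory ones can be omitted.

\begin{thm}\label{thm:blocks}
Consider any matrices $A_1,\dots,A_M$, and let $\tau_1<\tau_2$. Then
\begin{equation}\label{eq:blocks}
\alpha=\inf_w\ \max_{V\in\cP}\ \lambda_V(w).
\end{equation}
More precisely, there exist a set $K\subseteq\{1,\dots,n\}$, weights $c\in\cC$ vanishing outside $K$,
and, for each $k\in K$, a block $V_k\in\cP$ of degree $k$ and a linear form $L_k$ on $\End(V_k)$, such
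that every cycle $w$ satisfies
\begin{equation}\label{eq:exact}
\sum_{k\in K}k\,c_k\,\lambda_{V_k}(w)\geq\alpha,\qquad
|L_k(\Phi_{V_k}(w))|\geq\|\Phi_{V_k}(w)\|\quad\forall\,k\in K.
\end{equation}
If $M=2$, then for each $k\in K$ there are also a sign $\epsilon_k=\pm1$ and a proper cone in $V_k$ that
is invariant under $\epsilon_k\Phi_{V_k}(w)$ for all cycles $w$ with two intervals.
\end{thm}

With two subsystems, the optimal rate is thus always determined by cone-preserving systems, although
\eqref{eq:system} itself need not preserve any cone. The proof rests on a variant of
Theorem~\ref{thm:volume} in which volumes are replaced by minors. Minors have a sign, and a minor that
never vanishes keeps its sign as the switching instants move.

\begin{prop}\label{prop:minors}
Let $\tau_1\leq\tau_2$ and $a<\alpha$. There exist $c\in\cC$, a cycle $g$, a basis of $\R^n$ and a
$\kappa>0$ with the following properties, where $K:=\{k\mid c_k>0\}$.
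\begin{enumerate}[label=(\roman*)]
\item For every $k\in K$, the matrix $\ext{k}\Phi(g)$ has a unique dominant eigenvalue, which is simple
and has spectral projection $\Pi_k$.
\item Every cycle $w$ satisfies $\prod_{k\in K}|\Delta_k(\Phi(w))|^{c_k}\geq\kappa\,e^{a|w|}$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Choice of the weights.} Let $\Lambda$ be the closure of the set of vectors $\lambda(w)$. Fix
$\beta>\log n/(\alpha-a)$, and let $\lambda^*$ minimize
\[
\Psi(y):=\frac1\beta\log\sum_{j=1}^ne^{\beta y_j}
\]
on $\Lambda$. The gradient $q:=\nabla\Psi(\lambda^*)$ is the probability vector proportional to
$(e^{\beta\lambda_j^*})_j$. Define $c$ by \eqref{eq:abel}. Then $K$ consists of $n$ and of the indices
$k<n$ with $\lambda_k^*>\lambda_{k+1}^*$. Let $\gamma>0$ be smaller than all these gaps. We have
$\Psi(\lambda^*)\geq\lambda_1^*\geq\alpha$ and
$\Psi(\lambda^*)=q^\top\lambda^*-\beta^{-1}\sum_jq_j\log q_j$. Therefore
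\[
\delta:=q^\top\lambda^*-a\geq\alpha-a-\beta^{-1}\log n>0.
\]

\emph{Choice of the cycle and of the basis.} Take $D\geq nR$ such that $R-c_kD\leq a$ for all $k\in K$.
Let $\mathcal Z$ be the compact set of the vectors $z\in\R^n$ such that $q^\top z\leq a$ and
$|s_k(z)|\leq D$ for all $k$. Since $\Psi$ is smooth and $q^\top(z-\lambda^*)\leq-\delta$ on
$\mathcal Z$, we can fix $\theta\in(0,1)$ so small that
\begin{equation}\label{eq:theta}
(1-\theta)\gamma\geq2\theta D,\qquad
\Psi\big((1-\theta)\lambda^*+\theta z\big)\leq\Psi(\lambda^*)-\theta\delta/2\quad\forall\,z\in\mathcal Z.
\end{equation}
Now choose a cycle $g$ with $\lambda(g)$ so close to $\lambda^*$ that
$\lambda_k(g)-\lambda_{k+1}(g)>\gamma$ for $k\in K\setminus\{n\}$ and
\begin{equation}\label{eq:descent}
\Psi\big((1-\theta)\lambda(g)+\theta z\big)<\Psi(\lambda^*)\qquad\forall\,z\in\mathcal Z.
\end{equation}
Put $G:=\Phi(g)$. Because of these gaps, there is a real basis in which $G$ is block diagonal, with
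diagonal blocks that end at the indices in $K$ and are ordered by decreasing moduli of their
eigenvalues. Item (i) holds in this basis. Moreover, for $k\in K$,
\begin{equation}\label{eq:power}
\ext{k}G^N=\Delta_k(G)^N\big(\Pi_k+O(e^{-\gamma N|g|})\big),\qquad|\Delta_k(G)|=e^{s_k(\lambda(g))|g|}.
\end{equation}

\emph{Long cycles.} We claim that (ii) holds with $\kappa=1$ whenever $|w|$ is large enough. Otherwise
it fails along a sequence of cycles $w_m$ with $|w_m|\to\infty$. After passing to a subsequence, we can
define $z\in\R^n$ through its partial sums by
\[
s_k(z):=\lim_{m\to\infty}\max\Big\{-D,\ \frac{\log|\Delta_k(\Phi(w_m))|}{|w_m|}\Big\}\quad(k\in K),
\qquad s_k(z):=kR\quad(k\notin K).
\]
Then $-D\leq s_k(z)\leq kR$ for all $k$. We also have $q^\top z=\sum_kc_ks_k(z)\leq a$. Indeed, this
follows from the choice of $D$ if $s_k(z)=-D$ for some $k\in K$, and from the choice of the $w_m$
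otherwise. Hence $z\in\mathcal Z$. Set $y:=(1-\theta)\lambda(g)+\theta z$.

Let $u_m$ be the cycle $w_m$ followed by $N_m$ copies of $g$, where $N_m$ is chosen so that
$|w_m|/|u_m|\to\theta$. Then $\Phi(u_m)=G^{N_m}\Phi(w_m)$, and we assert that
\begin{equation}\label{eq:coeff}
\limsup_{m\to\infty}\frac{\log|\tr\ext{k}\Phi(u_m)|}{|u_m|}\leq s_k(y),\qquad k=1,\dots,n.
\end{equation}
For $k\notin K$, this follows from Gelfand's formula and the bound
$\|\ext{k}\Phi(w_m)\|\leq e^{kR|w_m|}$. For $k\in K$, formula \eqref{eq:power} writes the trace as
$\Delta_k(G)^{N_m}\Delta_k(\Phi(w_m))$ plus an error. The first term has exponential rate at most
$s_k(y)$. By \eqref{eq:theta}, the error has rate at most
\[
(1-\theta)\big(s_k(\lambda(g))-\gamma\big)+\theta D\leq(1-\theta)s_k(\lambda(g))-\theta D\leq s_k(y).
\]
This proves \eqref{eq:coeff}. By Lemma~\ref{lem:jensen} in the Appendix, any limit point
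$\lambda'\in\Lambda$ of $\lambda(u_m)$ satisfies $\Psi(\lambda')\leq\Psi(y)$. Together with
\eqref{eq:descent}, this contradicts the minimality of $\lambda^*$.

\emph{All cycles.} Fix $N$ such that the claim applies to all cycles of duration at least $N|g|$. Apply
it to an arbitrary cycle $w$ followed by $N$ copies of $g$. Since
$\Delta_k(G^N\Phi(w))=\Delta_k(G)^N\Delta_k(\Phi(w))$ for $k\in K$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $a<\alpha$, apply Proposition~\ref{prop:minors}, and fix $k\in K$. Take a composition series of
$\ext{k}\R^n$. The dominant eigenvalue of $\ext{k}\Phi(g)$ is simple, so it belongs to exactly one factor
$V_k$. The projection $\Pi_k$ is a polynomial in $\ext{k}\Phi(g)$. Hence it preserves the series, induces
a rank-one projection $x\mapsto\eta(x)\xi$ on $V_k$, and induces zero on the other factors. Taking
traces,
\begin{equation}\label{eq:coefficient}
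\Delta_k(\Phi(w))=\eta\big(\Phi_{V_k}(w)\xi\big)\qquad\text{for every cycle }w.
\end{equation}
The algebra spanned by $\G$ on $V_k$ is irreducible and contains a rank-one map. It therefore contains
all rank-one maps and equals $\End(V_k)$. By Proposition~\ref{prop:minors}(ii), the quantity
\eqref{eq:coefficient} never vanishes. Lemma~\ref{lem:sign} in the Appendix now shows that $V_k\in\cP$,
and it provides the form $L_k$ and, if $M=2$, the cone.

Apply Proposition~\ref{prop:minors}(ii) to $N$ copies of a cycle $w$, use \eqref{eq:coefficient}, and
let $N\to\infty$. This gives $\sum_{k\in K}kc_k\lambda_{V_k}(w)\geq a$. Now let $a$ increase to $\alpha$
along a sequence on which $K$ and the isomorphism classes of the $V_k$ are constant and $c$ converges.
In the limit we obtain \eqref{eq:exact}. Since $\sum_kkc_k=1$, every cycle satisfies
$\alpha\leq\max_{V\in\cP}\lambda_V(w)\leq\lambda_1(w)$, and \eqref{eq:blocks} follows from
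Lemma~\ref{lem:periodic}.
\end{proof}

\section{Generic Case}\label{sec:generic}
We now specialize Theorem~\ref{thm:blocks} under the following rank condition.

\begin{assumption}\label{ass:rank}
The matrices $A_i-\frac1n(\tr A_i)I$, $i=1,\dots,M$, generate the Lie algebra $\mathfrak{sl}_n(\R)$.
\end{assumption}

This condition is checked by computing finitely many commutators. Since $\mathfrak{sl}_n(\R)$ is
generated by two elements \cite{Kur51}, it holds outside a proper algebraic set of $M$-tuples. It
implies that $\G$ is $SL_n(\R)$ up to positive scalars. Hence the only block of degree $k$ is
$\ext{k}\R^n$, and $\G$ spans $\End(\ext{k}\R^n)$. We define the \emph{index} of the system on the window by
\[
\ell:=\min\{k\geq1\mid\ext{k}\R^n\text{ is not oscillatory}\}\leq n.
\]
Note that $\ext{k}\R^n$ is oscillatory as soon as, for one cycle, $\mu_k$ and $\mu_{k+1}$ form a non-real
conjugate pair and no other eigenvalue has the same modulus.

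\begin{thm}\label{thm:generic}
Let $\tau_1<\tau_2$ and let Assumption~\ref{ass:rank} hold.
\begin{enumerate}[label=(\alph*)]
\item The optimal rate is $\alpha=\inf_w\big(\lambda_1(w)+\dots+\lambda_\ell(w)\big)/\ell$.
\item There exist a basis of $\R^n$ and a $\kappa>0$ such that every cycle $w$ satisfies
\[
|\Delta_\ell(\Phi(w))|\geq\kappa\,\|\ext{\ell}\Phi(w)\|\geq\kappa\,e^{\ell\alpha|w|}.
\]
In particular, the system fails to be stabilizable if and only if this one minor is bounded away from
zero over all cycles.
\item For every $x\neq0$ and every subspace $Y$ of codimension less than $\ell$, some cycle $w$ satisfies
$\Phi(w)x\in Y$. Moreover, $\alpha_{\rm pt}=\inf_w\lambda_\ell(w)$.
\end{enumerate}
\end{thm}

\begin{proof}
Item (a) follows from \eqref{eq:blocks}, because $s_k(\lambda(w))/k$ is non-increasing in $k$. For the
other items, define
\begin{equation}\label{eq:semigroup}
\cG_T:=\{r\,\Phi(w)\mid r>0,\ w\text{ a cycle},\ |w|\leq T\},\qquad
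\cG:=\bigcup_{T>0}\cG_T,\qquad\cO:=\bigcup_{T>0}\operatorname{int}\cG_T.
\end{equation}
The set $\cO$ is open, and it is invariant under left and right multiplication by $\cG$. By
Lemma~\ref{lem:interior} in the Appendix, it contains a matrix $G$ with distinct positive eigenvalues.
We work in a basis $e_1,\dots,e_n$ of eigenvectors of $G$, ordered by decreasing eigenvalues.

(b) The second inequality follows from (a). The first one is trivial if $\ell=n$, so let $\ell<n$. We
first show that $\Delta_\ell$ has no zero in $\cG$. If $\Delta_\ell(B)=0$ with $B\in\cG$, then
$\Delta_\ell$ also vanishes at $GB\in\cO$. Take a ball $\mathcal B\subset\cO$ centered at $GB$. The
polynomial $\Delta_\ell$ is non-zero and affine in each entry, hence harmonic. Thus there are
$B_\pm\in\mathcal B$ with $\pm\Delta_\ell(B_\pm)>0$. As $N\to\infty$,
\[
\Delta_\ell(G)^{-N}\,\ext{\ell}(G^NB_\pm)\to\Pi_\ell\,\ext{\ell}B_\pm,
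\]
and the only non-zero eigenvalue of the limit is $\Delta_\ell(B_\pm)$. For large $N$, the product
$\mu_1\cdots\mu_\ell$ therefore takes both signs on the connected set $G^N\mathcal B\subset\cO$. However,
$|\mu_\ell|>|\mu_{\ell+1}|$ on $\cO$ by Lemma~\ref{lem:interior}, so this product is real, continuous
and non-zero on $\cO$. This is a contradiction.

Next, let $\mathcal Q$ be a cube of matrices centered at $I$, so small that $G\mathcal Q$ and
$\mathcal QG$ lie in $\cO$. For $B\in\cG$, the function
\[
(P,Q)\mapsto\Delta_\ell(PBQ)=\Delta_\ell(G)^{-2}\,\Delta_\ell(GPBQG)
\]
has constant sign on $\mathcal Q\times\mathcal Q$. It is affine in each entry of $P$ and $Q$, so its mean
is $\Delta_\ell(B)$. Hence $|\Delta_\ell(B)|$ is the mean of
$|\tr(\Pi_\ell\,(\ext{\ell}P)\,Z\,(\ext{\ell}Q))|$ at $Z=\ext{\ell}B$. As a function of $Z$, this mean is a
norm, because the compounds of the matrices in $\mathcal Q$ span $\End(\ext{\ell}\R^n)$. The first
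inequality follows from the equivalence of norms. For the last sentence, note that if $\alpha<0$ then
every minor tends to zero along the powers of a stabilizing cycle.

(c) Fix $x\neq0$. The set $\cR:=\{\pm Bx\mid B\in\cO\}$ is open, and it is invariant under $\cG$ and
under non-zero scalars. It has the following two properties.
\begin{itemize}[leftmargin=*]
\item If $\cR$ contains a vector $y$ whose first non-zero coordinate is the $k$-th, then $e_k\in\cR$.
Indeed, suitable multiples of $G^Ny$ converge to $e_k$, and every vector close to $e_k$ is mapped to a
multiple of $e_k$ by a matrix close to $G$.
\item If $e_k\in\cR$, then $\cR$ contains every vector $y$ whose last non-zero coordinate is the $k$-th.
Indeed, suitable multiples of $G^{-N}y$ converge to $e_k$, so $G^{-N}y\in\cR$ for large $N$.
\end{itemize}
We prove by induction that $\cR\supseteq\spn(e_1,\dots,e_k)\setminus\{0\}$ for $k\leq\ell$. For $k=1$
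this follows from the first property, since $\cR$ is open. Suppose that it holds for some $k<\ell$. The
block $\ext{k}\R^n$ is oscillatory, so Lemma~\ref{lem:sign} yields $B\in\cG$ with $\Delta_k(B)=0$. This
$B$ maps a non-zero vector of $\spn(e_1,\dots,e_k)$ into $\spn(e_{k+1},\dots,e_n)$. Being open, $\cR$
then contains a vector whose first non-zero coordinate is the $(k+1)$-th, and the two properties
complete the induction. Every subspace of codimension less than $\ell$ meets $\spn(e_1,\dots,e_\ell)$
non-trivially, which proves the first statement.

Given a cycle $w$, let $Y$ be the real invariant subspace of $\Phi(w)$ associated with the eigenvalues
of modulus at most $|\mu_\ell(\Phi(w))|$. Its codimension is less than $\ell$. Steering $x$ into $Y$ and
then repeating $w$ gives $\alpha_{\rm pt}\leq\lambda_\ell(w)$.

For the opposite inequality, take $T$ with $G\in\operatorname{int}\cG_T$. Every vector in some open cone
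around $\pm e_1$ is mapped to a multiple of $e_1$ by a cycle of duration at most $T$. Every unit vector
is mapped into this cone by some cycle, and by compactness finitely many cycles suffice. Thus cycles of
bounded duration steer every vector to the line of $e_1$. Now let $\sigma\in\cS(\tau_1,\tau_2)$ with
$\sigma(0)=1$, and let $t>0$. Appending such a cycle to the completion \eqref{eq:completion}, we obtain
a cycle $w$ with
\[
t\leq|w|\leq t+C,\qquad\Phi(w)e_1=\mu e_1,\qquad|\mu|\leq C\,|\Phi_\sigma(t)e_1|,
\]
where $C$ does not depend on $\sigma$ or $t$. Put $B:=\Phi(w)$. By (b) and by expansion along the first
column,
\[
\kappa\,\|\ext{\ell}B^N\|\leq|\Delta_\ell(B^N)|\leq C'\,|\mu|^N\,\|\ext{\ell-1}B^N\|\qquad\forall\,N\geq1,
\]
for a constant $C'$. Gelfand's formula gives $|\mu|\geq|\mu_\ell(B)|=e^{\lambda_\ell(w)|w|}$. Hence the
solution starting at $e_1$ has exponential rate at least $\inf_w\lambda_\ell(w)$ for every such $\sigma$.
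\end{proof}

In particular, knowledge of the state does not improve the rate when $\ell=1$. At the other extreme,
the optimal rate has a closed form. We say that $A_i$ \emph{rotates at position $k$} if, when its
eigenvalues are listed by non-increasing real part, the $k$-th and the $(k+1)$-th form a non-real
conjugate pair and no other eigenvalue has the same real part.

\begin{cor}\label{cor:trace}
Let $\tau_1<\tau_2$ and let Assumption~\ref{ass:rank} hold. Let $a_1\leq a_2$ be the two smallest of the
numbers $\tr A_1,\dots,\tr A_M$.
\begin{enumerate}[label=(\alph*)]
\item If $\ell=n$, then
\begin{equation}\label{eq:trace}
\alpha=\frac{\tau_2a_1+\tau_1a_2}{n(\tau_1+\tau_2)},
\end{equation}
which is read as $a_1/n$ when $\tau_2=\infty$.
\item If $\tau_2=\infty$ and some $A_i$ rotates at position $k$, then $\ell\neq k$. If for each $k<n$ some
subsystem rotates at position $k$, then, for every $\tau_1$, formula \eqref{eq:trace} holds for all
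sufficiently large $\tau_2$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) By Liouville's formula, $s_n(\lambda(w))$ is the time average of the trace along $w$. In a periodic
signal, each interval of a given subsystem lasts at most $\tau_2$ and is followed by an interval of
another subsystem that lasts at least $\tau_1$. The average is therefore at least
$(\tau_2a_1+\tau_1a_2)/(\tau_1+\tau_2)$. Long alternations of the two subsystems with the smallest traces
approach this bound, and Theorem~\ref{thm:generic}(a) applies.

(b) Suppose that $\ell=k$, and consider cycles with $\Phi(w)=Pe^{tA_i}Q$, where $P$ and $Q$ are fixed and
$t\to\infty$. The dominant eigenvalues of $\ext{k}e^{tA_i}$ are $e^{(r\pm\mathrm i\omega)t}$, with
$\omega\neq0$. Hence $\Delta_k(\Phi(w))=e^{rt}(b\cos(\omega t+\varphi)+o(1))$ for some $b$ and $\varphi$,
while $e^{-rt}\|\ext{k}\Phi(w)\|$ is bounded away from zero. This contradicts
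Theorem~\ref{thm:generic}(b). Under the last hypothesis we thus have $\ell=n$ for $\tau_2=\infty$. This is
witnessed by $n-1$ cycles, which remain admissible for all large finite $\tau_2$.
\end{proof}

Under Assumption~\ref{ass:rank} and the last hypothesis of the corollary, one subsystem with negative
trace is therefore enough for stabilization, however large the minimum dwell time $\tau_1$ is.

\subsection{Examples}
In the first example we find an exact threshold for stabilizability. The second shows that
$\tau_1<\tau_2$ is needed in Theorems~\ref{thm:blocks} and~\ref{thm:generic}. The third shows that an
intermediate index occurs on an open set of systems.

\begin{example}[Two unstable subsystems]
Let $\tau_1=1$, $\tau_2<\infty$, and
\[
A_1=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&0\\0&-2\end{pmatrix}.
\]
Assumption~\ref{ass:rank} holds. The matrix $\theta A_1+(1-\theta)A_2$ has trace $3\theta-1$ and
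determinant $\theta^2+3\theta-2$, so no convex combination is Hurwitz. The product
$e^{t_2A_2}e^{t_1A_1}$ has determinant $e^{2t_1-t_2}$ and trace $e^{t_1}(e^{t_2}+e^{-2t_2})\cos t_1$. Its
eigenvalues are non-real for $t_1=\pi/2$. For $\tau_2\geq\pi/2$ we thus have $\ell=2$ and
\[
\alpha=\frac{2-\tau_2}{2(1+\tau_2)}.
\]
The right-hand side is a lower bound on $\alpha$ for every $\tau_2$. Hence the system is stabilizable if
and only if $\tau_2>2$.

For $\tau_2\leq5/2$, no cycle with two intervals is stable. Indeed, a determinant below $1$ forces
$t_2>2$ and $t_1<5/4$, and then the trace exceeds $e^3\cos(5/4)>2$. So, for $2<\tau_2\leq5/2$, a
stabilizing signal exists although the system is not uniformly stable on any subwindow, even one that
depends on the subsystem.
\end{example}

\begin{example}[Opening the window]
This example adapts a known source of discontinuity of the lower spectral radius; see \cite{BocMor15}.
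Let $\tau_1=1$ and
\[
A_1=\frac{2\pi}{3}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=0,\qquad
A_3=\begin{pmatrix}2&0\\0&-6\end{pmatrix}.
\]
Assumption~\ref{ass:rank} holds, and the cycle $((1,1),(2,1))$ shows that $\R^2$ is oscillatory. For every
finite $\tau_2>1$, formula \eqref{eq:trace} gives $\alpha=-2\tau_2/(1+\tau_2)<-1$.

For $\tau_2=1$, instead, $\alpha=0$. Alternating the first two subsystems preserves the norm, so
$\alpha\leq0$. Each of the three matrices $e^{A_3}e^{jA_1}$, $j=0,1,2$, maps the cone
$\{|x_2|\leq|x_1|/10\}$ into itself and multiplies $|x_1|$ by at least
$e^2(\frac12-\frac{\sqrt3}{20})>3$ on it. Hence no signal in $\cS(1,1)$ drives $(1,0)^\top$ to zero. The
right-hand side of \eqref{eq:blocks} equals $-1$ in this case.
\end{example}

\begin{example}[An obstruction of degree two]
Let $n=3$, $\tau_2=\infty$, and let $\tau_1$ be arbitrary. Let $P$ be the permutation matrix of a
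$3$-cycle and $u=(1,-1,0)^\top$, and set
\[
B_1=P-\tfrac12I,\qquad B_2=\tfrac12I-uu^\top,\qquad A_i=\tfrac12(\tr B_i)I-B_i^\top.
\]
The eigenvalues of $A_1$ are $\frac14\pm\mathrm i\frac{\sqrt3}{2}$ and $-\frac54$, and those of $A_2$ are
$\frac54,-\frac34,-\frac34$. The matrices $B_i$ have non-negative off-diagonal entries and column sums
$\frac12$. Consider the small perturbations of $(B_1,B_2)$ that have positive off-diagonal entries and for
which Assumption~\ref{ass:rank} holds. They form a non-empty open set of systems, and both traces
$\tr A_i$ are negative on it.

The matrix $Z=(\det\Phi_\sigma)\Phi_\sigma^{-\top}$, which represents $\ext{2}\Phi_\sigma$, solves
$\dot Z=B_\sigma Z$. It is non-negative and its column sums are at least $e^{2t/5}$. Hence
$\alpha\geq\frac15$, and $\ell\neq3$ by \eqref{eq:trace}. Corollary~\ref{cor:trace}(b) excludes $\ell=1$, so
$\ell=2$. By Theorem~\ref{thm:generic}(c), every state can be steered into $e^{-\tau A_1}Y$, where
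$\tau\in J$ and $Y$ is the stable plane of $A_2$. Applying $(1,\tau)$ and then staying in subsystem $2$
shows that $\alpha_{\rm pt}<0$. Thus every solution can be driven to zero and all three-dimensional
volumes shrink, but no single signal stabilizes the system.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have shown that weighted volumes are the only obstructions to the stabilization of a switched linear
system by a signal with prescribed bounds on its switching intervals. When the bounds are distinct, only
the non-oscillatory blocks of the compound matrices affect the optimal rate. Under a generic rank
condition, a single minor is then enough.

Outside the case $\ell=n$ our formulas are variational. One cycle proves that a block is oscillatory, but
we give no general algorithm for proving that it is not, and no bound on the period of a stabilizing
signal in terms of the data. We also leave open whether, for $M\geq3$, the blocks in
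Theorem~\ref{thm:blocks} always admit a finite invariant family of proper cones.

\appendix
\section{Technical Lemmas}
The first lemma turns bounds on the coefficients of the characteristic polynomial into bounds on the
Floquet exponents.

\begin{lemma}\label{lem:jensen}
Let $y\in\R^n$, and let $u_m$ be cycles that satisfy \eqref{eq:coeff}, with $|u_m|\to\infty$ and
$\lambda(u_m)\to\lambda'$. Then $\sum_je^{\beta\lambda_j'}\leq\sum_je^{\beta y_j}$ for every $\beta>0$.
\end{lemma}
\begin{proof}
Jensen's formula for the characteristic polynomial of a matrix $B$, on the circle of radius $\varrho$,
gives
\[
\prod_{j=1}^n\max\{\varrho,|\mu_j(B)|\}\leq\sum_{k=0}^n|\tr\ext{k}B|\,\varrho^{n-k}.
\]
Take $B=\Phi(u_m)$ and $\varrho=e^{r|u_m|}$ with $r\in\R$. In the limit,
\[
\sum_j\max\{r,\lambda_j'\}\leq\max_{0\leq k\leq n}\big(s_k(y)+(n-k)r\big)\leq\sum_j\max\{r,y_j\}.
\]
Subtract $nr$ and integrate in $r$, using the identity
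$e^{\beta x}=\beta^2\int_\R\max\{0,x-r\}\,e^{\beta r}\,dr$.
\end{proof}

The next two lemmas are the places where the positive width of the window is used.

\begin{lemma}\label{lem:sign}
Let $\tau_1<\tau_2$, and let $V$ be a block such that $\G$ spans $\End(V)$. Suppose that $\xi\in V$ and
$\eta\in V^*$ satisfy $\eta(\Phi_V(w)\xi)\neq0$ for every cycle $w$. Then:
\begin{enumerate}[label=(\roman*)]
\item there is a linear form $L$ on $\End(V)$ such that $|L(\Phi_V(w))|\geq\|\Phi_V(w)\|$ for every cycle
$w$;
\item $V$ is not oscillatory;
\item if $M=2$, there are $\epsilon=\pm1$ and a proper cone in $V$ that is invariant under
$\epsilon\Phi_V(w)$ for all cycles $w$ with two intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Finitely many elements of $\G$ span $\End(V)$. For $m$ large enough, each of them is a product of
exponentials along the sequence $1,2,\dots,M$ repeated $m$ times, with real durations, possibly zero or
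negative. Let $\mathcal U$ be the family of cycles with this sequence of subsystems and with durations
in a fixed compact subinterval of $J$ of positive length. We identify $\mathcal U$ with a box in
$\R^{mM}$. By analyticity in the durations, the maps $\Phi_V(u)$, $u\in\mathcal U$, already span
$\End(V)$. For $Z\in\End(V)$ define
\[
F_Z(u,u'):=\eta\big(\Phi_V(u')\,Z\,\Phi_V(u)\,\xi\big),\qquad u,u'\in\mathcal U.
\]
This function vanishes identically only for $Z=0$, so $Z\mapsto\int|F_Z|$ is a norm. If $Z=\Phi_V(w)$ for
a cycle $w$, then $F_Z$ has no zero on the connected set $\mathcal U\times\mathcal U$, and hence
$|\int F_Z|=\int|F_Z|$. A large positive multiple of $Z\mapsto\int F_Z$ is the required form $L$.

(ii) Fix the sequence of subsystems of a cycle $w$, and write $Z=\Phi_V(w)$. For each root of unity
$\zeta\neq1$, the function $\det(Z\otimes Z^{-1}-\zeta I)$ is analytic in the durations and is non-zero
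when they all vanish. Hence, for almost all durations, no ratio of two distinct eigenvalues of $Z$ is a
root of unity. Having a real dominant eigenvalue is a closed condition, so it suffices to consider such
durations.

Let $rz_1,\dots,rz_p$ be the distinct dominant eigenvalues of $Z$, with $|z_j|=1$, and let $\nu+1$ be the
largest size of their Jordan blocks. Put $z=(z_1,\dots,z_p)$. Then $\|Z^N\|/(N^\nu r^N)$ is bounded away
from zero, and
\[
L(Z^N)=N^\nu r^N\big(F(z^N)+o(1)\big),\qquad F(\zeta):=\operatorname{Re}\sum_jb_j\zeta_j,
\]
for some $b_j\in\mathbb C$. The closure $\Gamma$ of the powers of $z$ is a compact subgroup of the torus.
It has finitely many components, and each of its points is a limit of $z^N$ along a sequence
$N\to\infty$. By (i), $F$ has no zero on $\Gamma$. On each component, $F$ thus has a constant sign and a
non-zero Haar mean.

If $z_j$ is not real, then it is not a root of unity, because $z_j^2=z_j/\bar z_j$ is not. The character
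$\zeta\mapsto\zeta_j$ is then non-trivial on the identity component of $\Gamma$, so it has mean zero on
every component. It follows that some $z_j$ is real.

(iii) For $M=2$, the cycles with $2N$ intervals form a connected family. Hence $\eta(\Phi_V(w)\xi)$ has
a constant sign $\chi_N$ on this family, and $L(\Phi_V(w))$ has sign $\chi_{N+2m}$. Apply the argument of
(ii) to a cycle with two intervals. Exactly one of the $z_j$ is real, since $-1$ is not a ratio of
eigenvalues; call it $\epsilon$. The mean of $F$ on the component of $z^N$ is a fixed non-zero multiple
of $\epsilon^N$. Therefore $\epsilon^N\chi_N$ is constant for all $N$ larger than some $N_0$.

Consider the closed convex cone generated by the vectors $\epsilon^N\Phi_V(w)\xi$, where $w$ has $2N$
intervals and $N>N_0$. It is non-zero, it lies in a half-space, and it has the required invariance. Its
span and its largest linear subspace are invariant under all cycles with two intervals, and hence, by
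analyticity, under $\G$. Since $V$ is irreducible, they are $V$ and $\{0\}$, respectively.
\end{proof}

The last lemma is a special case of known facts on semigroups with interior points \cite{SanTon95}. We
give a direct proof.

\begin{lemma}\label{lem:interior}
Let $\tau_1<\tau_2$ and let Assumption~\ref{ass:rank} hold. The set $\cO$ in \eqref{eq:semigroup} contains
a matrix with distinct positive eigenvalues. If $k<n$ and $\ext{k}\R^n$ is not oscillatory, then
$|\mu_k(B)|>|\mu_{k+1}(B)|$ for all $B\in\cO$.
\end{lemma}
\begin{proof}
For each $m$, consider the analytic map that sends a vector of real durations to the product of
exponentials along $1,2,\dots,M$ repeated $m$ times, normalized to have determinant one. The images of
these maps cover $SL_n(\R)$. By Sard's theorem, one of them is a submersion at some point. By
analyticity, it is also a submersion at a point whose durations all lie in the interior of $J$. Hence
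$\cO\neq\emptyset$.

Let $B\in\cO$. Each real Jordan block of $B$ is similar to a companion matrix. By a small perturbation of
that companion matrix, we can make its eigenvalues distinct, with unchanged modulus and with arguments
in $\pi\mathbb Q$. The perturbed matrix lies in $\cO$, and so do its powers. One of these powers, say
$B'$, is diagonalizable with positive eigenvalues. A further perturbation makes them distinct, which
proves the first claim.

If $|\mu_k(B)|=|\mu_{k+1}(B)|$, then $\mu_k(B')=\mu_{k+1}(B')$. In a basis of eigenvectors of $B'$, we
slightly increase the first $k-1$ eigenvalues, slightly decrease the last $n-k-1$, and insert a small
rotation in the remaining plane. The result lies in $\cO$, and its $k$-th compound has no real dominant
eigenvalue. Thus $\ext{k}\R^n$ is oscillatory.
\end{proof}

\end{document}
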